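# Guaranteed Noise Margins for Optimal Stationary Control with Control-Dependent Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*— This brief asks how much additional control-dependent noise an optimal stationary policy tolerates before it loses mean-square stability, whatever the weights in the cost. For a single-input plant of order $n$ whose noise enters through the input channel, every optimal policy, and every policy produced by an exact step of policy iteration, keeps more than the fraction $1/(\pi n)$ of the best margin available to any policy. The constant $\pi$ is sharp: among such plants with no eigenvalue in the open right half-plane, the worst margin is $1/(\pi n-\log n+O(1))$. With a fixed number $m\ge2$ of inputs sharing one scalar noise gain, and the same eigenvalue condition, the worst margin is $e^{-\Theta(n)}$. If the noise enters elsewhere, no margin is guaranteed, even for the double integrator. The main tool is a reverse Bode inequality for rational functions. It also shows that, for stationary Gaussian signals of order $n$ in white noise, smoothing improves on filtering by a factor of at most $\pi n$.**

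***Index Terms*— Bode integral, control-dependent noise, optimal stationary control, policy iteration, stability margins.**

## I. Introduction

The deterministic linear-quadratic (LQ) regulator has gain and phase margins that hold for every plant and every state weight [1], [2]. Its output-feedback counterpart has none [3]. When the noise depends on the control, there is another quantity to be wrong about, namely the intensity of that noise.

Kleinman [4] solved the stationary problem with control-dependent noise by policy iteration. Jiang and Jiang [5] turned the iteration into an approximate dynamic programming (ADP) algorithm for an unknown state matrix; see [6] for later work. The analysis in [5] takes the noise matrix as known. It needs every iterate to be mean-square stabilizing, and it uses moments of the state. Its constants come from a compact set of policies and depend on the problem data. This raises the question of how far inside the stabilizing set these policies lie.

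For noise entering through a single input channel, the *best* margin over all policies is determined by the unstable eigenvalues of the plant [7], [8]. Mean-square margins have been related to deterministic robustness, with bounds that depend on the model [9], [10]. Small margins also govern the local behavior of policy iteration in stochastic games [11]. We know of no earlier lower bound on the noise margin of the *optimal* policy that is uniform in the weights. The bound obtained directly from Kalman's inequality tends to zero as control becomes cheap.

This brief determines when such a bound exists and how large it is. We identify optimal policies with rational contractions, and then compare two integrals of a contraction by a symmetrization based on Boole's lemma [12]. The comparison gives the single-input margin to two asymptotic terms. It is also the main step in the multi-input lower bound.

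Section II defines the margin and passes to the frequency domain. Section III proves the bounds for noise in the input channel. Section IV gives closed-form examples, including one with no guaranteed margin, and Section V concludes.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $^*$ for the conjugate transpose, and $|\Omega|$ for Lebesgue measure. For a function on the imaginary axis, $\langle G\rangle:=\frac1{2\pi}\int_{\mathbb R}G(j\omega)\,d\omega$. Logarithms are natural.

## II. Problem Formulation and Preliminaries

As in [4] and [5], the system and the steady-state cost are

$$dx=(Ax+Bu)\,dt+Fu\,dv+D\,dw,\qquad J=\mathcal E\,[x^\top Qx+u^\top Ru].\tag{1}$$

Here $x\in\mathbb R^n$, $x(0)=0$, $u\in\mathbb R^m$, and $(A,B)$ is controllable. The Brownian motions $v\in\mathbb R$ and $w\in\mathbb R^n$ are independent. The weights are *admissible* if $R>0$, $Q\ge0$, and $(A,Q^{1/2})$ is observable. For a policy $u=-Kx$ and a matrix $P\ge0$, put $A_K=A-BK$ and $R_P=R+F^\top PF$.

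A policy is *stabilizing* if $I\otimes A_K+A_K\otimes I+FK\otimes FK$ is Hurwitz. When $A_K$ is Hurwitz, let $\gamma(K)$ be the spectral radius of the map

$$W\mapsto\int_0^\infty Ke^{A_Kt}F\,W\,F^\top e^{A_K^\top t}K^\top dt$$

on symmetric matrices. The following are equivalent [13, Ch. 3]:

1) $K$ is stabilizing;
2) $A_K$ is Hurwitz and $\gamma(K)<1$;
3) $A_K^\top P+PA_K+K^\top F^\top PFK<0$ for some $P>0$.

*Definition 1:* The *noise margin* of a stabilizing policy is $\mu(K)=1-\gamma(K)$.

Thus $K$ remains stabilizing when $F$ is replaced by $\lambda F$ if and only if $\lambda^2<1/(1-\mu(K))$.

*Definition 2:* A stabilizing $K$ is an *LQ policy* if, for some admissible weights and some $P>0$,

$$K=R_P^{-1}B^\top P,\qquad A^\top P+PA+Q=K^\top R_PK.\tag{2}$$

These are the optimal stationary policies of [4]. Starting from a stabilizing $K_0$, policy iteration computes

$$A_{K_k}^\top P_k+P_kA_{K_k}+Q+K_k^\top R_{P_k}K_k=0,\qquad K_{k+1}=R_{P_k}^{-1}B^\top P_k.\tag{3}$$

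Every $P_k$ is positive definite and every $K_k$ is stabilizing [4]. The following standard observation lets us treat the iterates and the optimum together.

*Lemma 1:* For every $k\ge0$, $K_{k+1}$ is an LQ policy.

*Proof:* Completing the square in (3) gives (2) for $(P_k,K_{k+1})$, with state weight $Q+(K_k-K_{k+1})^\top R_{P_k}(K_k-K_{k+1})$. This weight dominates $Q$, so it is admissible. ∎

*Remark 1:* The same holds for an estimate $\hat P_k>0$, such as one learned from data, provided it makes the left side of the first equation in (3) strictly less than $Q$. The state weight in the proof is then positive definite, and criterion 3) gives stability.

The noise is called *matched* if $F=\sigma B$ for a scalar $\sigma\ne0$. Let

$$h=\sum_i\max\{\operatorname{Re}\lambda_i(A),0\}.$$

Let $\mu_{n,m}$ be the infimum of $\mu(K)$ over all LQ policies for matched plants with $h=0$, at most $n$ states, and at most $m$ inputs.

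Let $\mathcal S_{n,m}$ be the set of stable real rational $m\times m$ matrices $S$ of McMillan degree at most $n$ with $S(\infty)=I$ and $\|S(j\omega)\|\le1$. Write

$$T=I-S=M/s+O(s^{-2}).$$

The matrix $M$ is symmetric, since otherwise the leading term $(M-M^\top)/(j\omega)$ of $I-S^*S$ would be indefinite. Since $\langle T+T^*\rangle=M$,

$$\langle T^*T\rangle=M-\langle I-S^*S\rangle,\qquad\langle TT^*\rangle=M-\langle I-SS^*\rangle.\tag{4}$$

Bode's integral formula reads

$$\langle\log|\det S|^{-2}\rangle=\operatorname{tr}M-2h_S,\tag{5}$$

where $h_S$ is the sum of the real parts of the zeros of $\det S$ in the open right half-plane. For $m=1$, neither (4) nor (5) requires $|S|\le1$. Finally, let $\rho(S)$ be the spectral radius of $W\mapsto\langle TWT^*\rangle$.

The next lemma adapts Kalman's characterization of optimality [1] to (1).

*Lemma 2:*

1) If $K$ is an LQ policy for a matched plant, then $S=I-R_P^{1/2}K(sI-A_K)^{-1}BR_P^{-1/2}$ belongs to $\mathcal S_{n,m}$, and
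$$\sigma^2M<I,\qquad h_S=h,\qquad\gamma(K)=\sigma^2\rho(S).$$
2) Let $S\in\mathcal S_{n,m}$ with $S\ne I$. There is a sequence of LQ policies, for matched plants with $m$ inputs and at most $n$ states, along which
$$\mu\to1-\rho(S)/\|M\|,\qquad\sigma^2h\to h_S/\|M\|.$$
If $h_S=0$, all these plants have $A$ Hurwitz.

*Proof:* 1) Put $\bar B=BR_P^{-1/2}$ and $\bar K=R_P^{1/2}K=\bar B^\top P$. By (2), $A_K^\top P+PA_K+Q+\bar K^\top\bar K=0$. With $X=(j\omega I-A_K)^{-1}\bar B$, this gives $T+T^*=X^*QX+T^*T$. Hence $I-S^*S=X^*QX\ge0$.

Next, $\sigma^2M=\sigma^2\bar B^\top P\bar B=I-R_P^{-1/2}RR_P^{-1/2}<I$, and $\det S=\det(sI-A)/\det(sI-A_K)$. The formula for $\gamma$ follows from Parseval's identity and the substitution $W\mapsto R_P^{1/2}WR_P^{1/2}$.

2) Take a minimal realization $T=K(sI-A_0)^{-1}B$. The bounded real lemma [14], with feedthrough matrix $I$, gives $P>0$ and $C$ such that

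$$A_0^\top P+PA_0+K^\top K+C^\top C=0,\qquad PB=K^\top.$$

For $\epsilon>0$ and $0<\sigma^2<1/\|M\|$, set

$$A=A_0+BK-\epsilon I,\qquad Q=C^\top C+2\epsilon P,\qquad R=I-\sigma^2M.$$

Since $M=B^\top PB$, we have $R_P=I$, and (2) holds. As $Q>0$, criterion 3) shows that $K$ is stabilizing. The function in part 1) is $S(s+\epsilon)$. Now let $\epsilon\to0$ and $\sigma^2\to1/\|M\|$. If $h_S=0$, every eigenvalue of $A$ has real part at most $-\epsilon$. ∎

## III. Noise Margins of Optimal Stationary Policies

For one input, Lemma 2 and (4) give

$$\mu(K)=(1-\sigma^2M)+\sigma^2\langle1-|S|^2\rangle.\tag{6}$$

The first term equals $R/R_P$ and can be arbitrarily small. To bound the second term by means of (5), we need to reverse the elementary inequality $1-|S|^2\le\log|S|^{-2}$ in the mean. Define

$$c_n=\sup\left\{\frac{\langle\log|f|^{-2}\rangle}{\langle1-|f|^2\rangle}:\ f\in\mathcal S_{n,1},\ |f(j\omega)|\not\equiv1\right\}.\tag{7}$$

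We begin with an estimate for a single level set.

*Lemma 3:* Let $\Phi$ be a real rational function, nonnegative on $\mathbb R$, with at most $2n$ poles in $\mathbb C$ and $\Phi(\infty)=0$. Let $t>0$ and $\Omega=\{\omega\in\mathbb R:\Phi(\omega)>t\}$, and suppose that $|\Omega|=2\ell>0$. For $|y|>\ell$, put

$$\kappa(y)=\frac{|y|}{\sqrt{y^2-\ell^2}}-1.$$

Then there is a function $\psi$ on $\{|y|>\ell\}$, with $0<\psi\le t$ almost everywhere, such that

$$\int_\Omega\log\frac\Phi t\,d\omega+\int_{|y|>\ell}\kappa\log\frac t\psi\,dy\le\pi n|\Omega|,\tag{8}$$

$$\int_{|y|>\ell}\frac\psi{1+\psi}\,dy\le\int_{\mathbb R\setminus\Omega}\frac\Phi{1+\Phi}\,d\omega.\tag{9}$$

*Proof:* We first treat an interval, and then map $\Omega$ onto one.

*Step 1:* Let $\nu=-1$ on $(-\ell,\ell)$ and $\nu=\kappa$ elsewhere. Since $\int\kappa=2\ell$, we have $\int\nu=0$. We claim that

$$0\le U(\zeta):=\int_{\mathbb R}\nu(y)\log|y-\zeta|\,dy\le\pi\ell,\qquad\zeta\in\mathbb C.\tag{10}$$

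The function $U$ is continuous and $U(\bar\zeta)=U(\zeta)$, so assume $\operatorname{Im}\zeta>0$. Let $\theta(\zeta)=\sqrt{\zeta^2-\ell^2}$, with $\theta\sim\zeta$ at infinity. Then $\theta'-1$ lies in the Hardy space $H^1$ of the upper half-plane, and its real part on $\mathbb R$ is $\nu$.

By Poisson's formula, the derivative of $U$ with respect to $\operatorname{Im}\zeta$ is $\pi\operatorname{Re}(\theta'-1)$. The function $\pi\operatorname{Im}(\theta-\zeta)$ has the same derivative, and both functions vanish as $\operatorname{Im}\zeta\to\infty$. Hence

$$U=\pi\operatorname{Im}(\theta-\zeta)=\pi\operatorname{Im}\frac{-\ell^2}{\theta+\zeta}.$$

Since $\theta+\zeta$ lies in the upper half-plane and has modulus at least $\ell$, (10) follows.

Now let $\Psi\not\equiv0$ be any rational function with at most $2n$ finite poles. Summing (10) over its zeros and poles gives

$$-\int_{\mathbb R}\nu\log|\Psi|\,dy=\sum_{\rm poles}U-\sum_{\rm zeros}U\le2\pi n\ell.\tag{11}$$

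*Step 2:* Up to finitely many points, $\Omega=\bigcup_{i=1}^k(a_i,b_i)$ with $a_1<b_1<a_2<\dots<b_k$. Put

$$p(z)=\prod_i(z-a_i),\qquad q(z)=\prod_i(z-b_i),\qquad\phi=\ell\,\frac{p+q}{p-q}.$$

By interlacing, $H:=1-q/p=\sum_ir_i/(z-a_i)$ with all $r_i>0$. Also $\phi=2\ell/H-\ell$. The function $H$ has one zero in each gap $(b_i,a_{i+1})$, and these zeros cut $\mathbb R$ into $k$ intervals. On the $i$th interval, $\phi$ increases from $-\infty$ to $\infty$ with positive derivative, and $\phi(a_i)=-\ell$, $\phi(b_i)=\ell$.

The inverse branches $x_1(y),\dots,x_k(y)$ therefore parametrize $\Omega$ for $|y|<\ell$ and its complement for $|y|>\ell$, up to finite sets. They are the roots of the monic polynomial

$$\Pi_y=\frac{\ell(p+q)-y(p-q)}{2\ell}.$$

Since $p-q$ has leading term $2\ell z^{k-1}$, the roots sum to $y$ plus a constant. This is Boole's identity [12]:

$$x_i'(y)>0,\qquad\sum_ix_i'(y)=1.\tag{12}$$

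*Step 3:* Define $\Psi(y)=\prod_{i=1}^k\big(\Phi(x_i(y))/t\big)$. For each $\zeta\in\mathbb C$, the product $\prod_i(x_i(y)-\zeta)=(-1)^k\Pi_y(\zeta)$ is a polynomial in $y$ of degree at most one. It is not identically zero, because $p$ and $q$ are coprime. Factoring $\Phi$ shows that $\Psi$ is a nonzero rational function with at most $2n$ finite poles.

For $|y|<\ell$, each factor of $\Psi$ is at least one. By (12),

$$\int_{-\ell}^\ell\log\Psi\,dy\ge\int_{-\ell}^\ell\sum_ix_i'\log\frac{\Phi(x_i)}t\,dy=\int_\Omega\log\frac\Phi t\,d\omega.$$

With $\psi=t\Psi$, (11) now gives (8).

For $|y|>\ell$, each factor is at most one, so $\psi\le\Phi(x_i)\le t$ for every $i$. By (12),

$$\frac\psi{1+\psi}\le\sum_ix_i'\,\frac{\Phi(x_i)}{1+\Phi(x_i)},$$

and integration gives (9). ∎

*Remark 2:* Without its second term, (8) is related to the rearrangement inequality for exit times of the Cauchy process [15]. The second term produces the logarithmic correction below.

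*Theorem 1 (reverse Bode inequality):* We have $c_1=2$ and, for every $n$,

$$\pi n-\log n-6\le c_n\le\pi n.$$

Moreover, $c_n=\pi n-\log n+O(1)$.

*Proof:* For $f=(s-z)/(s+a)$ with $|z|<a$, the ratio in (7) is $2a/(a+|z|)$. Hence $c_1=2$.

For general $f$, put $\Phi(\omega)=|f(j\omega)|^{-2}-1$. This function satisfies the hypotheses of Lemma 3, and the ratio in (7) is

$$\int\log(1+\Phi)\,d\omega\Big/\int\frac\Phi{1+\Phi}\,d\omega.$$

*Step 1: $c_n\le\pi n$.* By (8), $\int\log_+(\Phi/t)\,d\omega\le\pi n|\{\Phi>t\}|$ for all $t>0$. Integrate this against $dt/(1+t)^2$, and use

$$\int_0^\infty\frac{\log_+(\Phi/t)}{(1+t)^2}\,dt=\log(1+\Phi),\qquad\int_0^\Phi\frac{dt}{(1+t)^2}=\frac\Phi{1+\Phi}.$$

*Step 2: the lower bound.* Let $C_{n-1}$ be the Chebyshev polynomial of degree $n-1$, and take

$$\Phi(\omega)=\frac{C_{n-1}(1/\omega)^2}{n\,\omega^2}.\tag{13}$$

The polynomial $\omega^{2n}(1+\Phi)$ is even, monic, and positive. It therefore equals $|d(j\omega)|^2$ for a real monic Hurwitz polynomial $d$ of degree $n$. So (13) comes from $f=s^n/d(s)\in\mathcal S_{n,1}$.

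For $|\omega|\ge1$ we have $\Phi\le1/(n\omega^2)$. Hence $\int\Phi/(1+\Phi)\le2+2/n$.

For $|\omega|<1$ we have $|C_{n-1}(1/\omega)|\ge\frac12e^{(n-1)\operatorname{arccosh}(1/|\omega|)}$. Since $\int_{-1}^1\operatorname{arccosh}(1/|\omega|)\,d\omega=\pi$,

$$\int\log(1+\Phi)\ge\int_{-1}^1\log\Phi\ge2Y,\qquad Y:=\pi(n-1)+2-\log(4n).$$

As $0<Y<\pi n$, we obtain $c_n\ge Yn/(n+1)\ge Y-\pi>\pi n-\log n-6$.

*Step 3: the matching upper bound.* Let $c=\pi n-\log n+C_0$, where the absolute constant $C_0$ is chosen below. Take $n$ so large that

$$c\le\pi n,\qquad c-\frac{1+n}n\log(1+n)\ge2n,\qquad\tfrac32\log n\le\sqrt n.$$

We show that the integral of $g:=\log(1+\Phi)-c\,\Phi/(1+\Phi)$ is nonpositive. Let $\Omega=\{\Phi>n\}$. Since $(1+x)\log(1+x)/x$ is increasing,

$$g\le-2n\,\frac\Phi{1+\Phi}\quad\text{outside }\Omega.$$

This settles the case of empty $\Omega$. On $\Omega$ we have $g\le\log(\Phi/n)+\log(1+n)-c+\pi$. Lemma 3 with $t=n$ therefore gives

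$$\int g\le2\ell\big(\pi n+\log(1+n)-c+\pi\big)-\int_{|y|>\ell}\Big(\kappa\log\frac n\psi+\frac{2n\psi}{1+\psi}\Big)dy.\tag{14}$$

Put $\bar\kappa=\min\{\kappa,\sqrt n\}$. We claim that the last integrand is at least $\bar\kappa\log(n^2/\bar\kappa)$. If $\psi\le1$, this follows from

$$\frac{2n\psi}{1+\psi}\ge n\psi\ge\bar\kappa\log\frac{n\psi}{\bar\kappa}.$$

If $\psi>1$, the integrand is at least $n$, whereas $\bar\kappa\log(n^2/\bar\kappa)\le\frac32\sqrt n\log n\le n$.

Next, $\kappa-\bar\kappa\le n^{-1/4}\kappa^{3/2}$ and $\bar\kappa\log\bar\kappa\le\kappa^{3/2}$. Also $\int\kappa=2\ell$, and $\int\kappa^{3/2}$ is a finite absolute constant times $\ell$. The last integral in (14) is thus at least $4\ell\log n-O(\ell)$. Consequently,

$$\int g\le2\ell\,(O(1)-C_0),$$

where the $O(1)$ term does not depend on $C_0$, $n$, or $f$. Choosing $C_0$ large gives $c_n\le c$ for all large $n$. ∎

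We can now answer the question for one input.

*Theorem 2:* Let $m=1$ and $F=\sigma B$. Every stabilizing policy has margin at most $1-2\sigma^2h$. Every LQ policy, including each iterate $K_k$, $k\ge1$, of (3), satisfies

$$\mu(K)>\frac{1-2\sigma^2h}{c_n}\ge\frac{1-2\sigma^2h}{\pi n}.\tag{15}$$

Moreover,

$$\mu_{n,1}=\frac1{c_n}=\frac1{\pi n-\log n+O(1)}.$$

*Proof:* Formula (6) holds for any stabilizing $K$, with $S=1-K(sI-A_K)^{-1}B$. Combining it with $1-|S|^2\le\log|S|^{-2}$ and (5) gives the known bound $\mu\le1-2\sigma^2h$ [7], [8].

For an LQ policy, $S\in\mathcal S_{n,1}$ and $\sigma^2M<1$. By (5)–(7) and $c_n\ge2$,

$$\mu(K)\ge1-\sigma^2M+\frac{\sigma^2(M-2h)}{c_n}>\frac{1-2\sigma^2h}{c_n}.$$

Conversely, take $f$ as in (7). Reflecting its right half-plane zeros preserves $|f(j\omega)|$, so we may assume $h_f=0$. Then $M=\langle\log|f|^{-2}\rangle$ by (5). By Lemma 2 and (4), there are LQ policies for Hurwitz plants whose margins tend to

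$$1-\frac{\langle|1-f|^2\rangle}M=\frac{\langle1-|f|^2\rangle}{\langle\log|f|^{-2}\rangle}.$$

Taking the infimum over $f$ gives $\mu_{n,1}\le1/c_n$. ∎

*Remark 3:* The dependence on $h$ in (15) is also sharp, at the cost of one state. Apply Lemma 2 to $f(s)(s-a)/(s+a)$, with $a>0$ and $f$ as in the proof. The limit of $2\sigma^2h$ takes any value in $(0,1)$ as $a$ varies. The limit of $\mu/(1-2\sigma^2h)$ is again $\langle1-|f|^2\rangle/\langle\log|f|^{-2}\rangle$.

The margin guarantees moments of order above two during learning, when $D$ may be replaced by a switching matrix $D(t)$ as in [5].

*Corollary 1:* Let $m=1$ and $F=\sigma B$, and let $D(t)$ be bounded and deterministic. Under any LQ policy,

$$\sup_t\mathcal E\|x(t)\|^p<\infty,\qquad p=2+\frac{1-2\sigma^2h}{\pi n}.$$

*Proof:* By (15), $(p-1)\gamma(K)<1$. Let $\Pi>0$ solve $A_K^\top\Pi+\Pi A_K+K^\top K+\epsilon I=0$. Then $\gamma_\epsilon:=F^\top\Pi F\to\gamma(K)$ as $\epsilon\to0$, so we can fix $\epsilon>0$ with $(p-1)\gamma_\epsilon\le1$.

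For $V=x^\top\Pi x$, we have $(x^\top\Pi F)^2\le\gamma_\epsilon V$. By Itô's formula, the drift of $V^{p/2}$ is at most

$$\frac p2V^{p/2-1}\Big[\big((p-1)\gamma_\epsilon-1\big)u^2-\epsilon\|x\|^2+C\Big],$$

where $C$ accounts for $D(t)$. This is at most $-aV^{p/2}+b$ for some $a,b>0$. Localization and Gronwall's inequality give the claim. ∎

Theorem 1 also has a consequence for estimation. An earlier universal bound on the benefit of smoothing is stated in terms of the peak signal-to-noise ratio [16]. The following bound depends only on the order.

*Corollary 2:* Let a stationary Gaussian signal have spectral density $GG^*$, where $G\ne0$ is real rational, stable, strictly proper, and of McMillan degree at most $n$. Suppose it is observed in independent unit white noise. Then the steady-state mean-square filtering error of the signal is at most $c_n$ times its smoothing error. No smaller constant works.

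*Proof:* The Kalman whitening filter $S$ belongs to $\mathcal S_{n,m}$, where $m$ is the dimension of the signal, and $S^*S=(I+GG^*)^{-1}$. The two errors are given by the classical formulas $\langle\log|\det S|^{-2}\rangle$ and $\langle\operatorname{tr}(I-S^*S)\rangle$ (see [17]). Apply (7) to $\det S\in\mathcal S_{n,1}$, and use

$$1-|\det S|^2\le\operatorname{tr}(I-S^*S),\tag{16}$$

which holds for every contraction.

For sharpness, take $f$ in (7) with $h_f=0$. Factor $|f(j\omega+\epsilon)|^{-2}-1=|G(j\omega)|^2$ and let $\epsilon\to0$. By (4) and (5), both integrals converge to those of $f$. ∎

A second input changes the worst margin from polynomially to exponentially small.

*Theorem 3:* For $m\ge2$ and $n\ge8$,

$$\frac{e^{-8mn}}{4m^3n}\le\mu_{n,m}\le e^{-n/27}.$$

*Proof:* Steps 1 and 2 give the lower bound, and Step 3 gives the upper bound.

*Step 1: a small margin forces an almost lossless block.* Let $K$ be an LQ policy with margin $\mu$ for a matched plant with $h=0$. Take $S$ from Lemma 2 and replace $S(s)$ by $S(s/\sigma^2)$. Then $M\le I$, $h_S=0$, and $\rho(S)=1-\mu$. By (4), $\langle TT^*\rangle\le I$ and $\langle T^*T\rangle=I-\Delta$, where

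$$\Delta=(I-M)+\langle I-S^*S\rangle\ge0.$$

By the Perron–Frobenius theorem for the positive semidefinite cone, there is $W\ge0$ with $\|W\|=1$ and $\langle TWT^*\rangle=(1-\mu)W$. Expanding the square gives

$$\langle\|TW-WT\|_F^2\rangle+\operatorname{tr}(W^2\Delta)\le2\mu\operatorname{tr}W^2\le2m\mu.\tag{17}$$

Choose orthonormal coordinates in which $W=\operatorname{diag}(w_1,\dots,w_m)$, with $1=w_1\ge\dots\ge w_m\ge w_{m+1}:=0$. Some $k\le m$ satisfies $w_k-w_{k+1}\ge1/m$. Partition all matrices after the first $k$ coordinates; if $k=m$, the second block is empty. Then (17) implies

$$\langle\|S_{21}\|_F^2\rangle+\operatorname{tr}\Delta_{11}\le\delta:=2m^3\mu.$$

By the definition of $\Delta$, this says that

$$(k-\operatorname{tr}M_{11})+\langle\operatorname{tr}(I-S_{11}^*S_{11})\rangle\le\delta,\tag{18}$$

where both terms are nonnegative.

*Step 2: such a block has an unstable zero.* If $\delta>1/(2\pi n)$, the lower bound holds, so assume otherwise. The function $f=\det S_{11}$ belongs to $\mathcal S_{n,1}$. By (5), Theorem 1, (16), and (18),

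$$2h_f=\operatorname{tr}M_{11}-\langle\log|f|^{-2}\rangle\ge k-\pi n\delta\ge\tfrac12.$$

Hence $f$ has a zero $z$ with $\operatorname{Re}z\ge1/(4n)$. Take a unit vector $e$ with $S_{11}(z)e=0$. The pointwise bound for functions in $H^2$ gives

$$\|S_{21}(z)e\|^2\le\frac\delta{2\operatorname{Re}z}\le2n\delta.$$

Since $\|S(z)\|\le1$ by the maximum principle, it follows that $|\det S(z)|\le\sqrt{2n\delta}$.

On the other hand, $\det S$ has no zeros in the open right half-plane. Poisson's formula and (5) give

$$-\log|\det S(z)|\le\frac{\langle\log|\det S|^{-2}\rangle}{\operatorname{Re}z}=\frac{\operatorname{tr}M}{\operatorname{Re}z}\le4mn.$$

Thus $\delta\ge e^{-8mn}/(2n)$, which proves the lower bound.

*Step 3: a two-input construction.* Let $r\ge2$ be the largest even integer with $3r+2\le n$. Let $\beta$ be the Butterworth polynomial of degree $r$, that is, the monic Hurwitz polynomial with $\beta(s)\beta(-s)=1+s^{2r}$. Its coefficient of $s^{r-1}$ is

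$$b=\frac1{\sin(\pi/2r)}\ge\max\{\sqrt2,\ 2r/\pi\}.$$

Put $L=5/4$, $\tau(s)=(s+L)^{-r}$, and $\eta=\sqrt3\,L^{1-r/2}$. Define

$$S(s)=\frac s{s+\eta}\begin{bmatrix}\beta(-s)/\beta(s)&\tau(s)\\ \tau(s)&\beta(s)^2\tau(s)^2\end{bmatrix}.\tag{19}$$

On the imaginary axis, the diagonal entries in brackets have moduli $1$ and $(1+\omega^{2r})/(\omega^2+L^2)^r\le1$. Also $|\tau|\le1$ and $3\omega^2|\tau|\le\eta^2$. Therefore

$$\|S(j\omega)\|^2\le\frac{\omega^2(1+3|\tau|)}{\omega^2+\eta^2}\le1.$$

The small off-diagonal entries cancel the effect of the unstable zeros of $\beta(-s)$ on the determinant:

$$\det S=\frac{s^2}{(s+\eta)^2}\cdot\frac{s^{2r}}{(s+L)^{2r}}.$$

So $h_S=0$. All minors of $S$ have denominators dividing $\beta(s)(s+L)^{2r}(s+\eta)^2$, and hence $S\in\mathcal S_{n,2}$.

Expansion at infinity gives $M=\operatorname{diag}(2b+\eta,\ 2rL-2b+\eta)$. Since $L<4/\pi$, we have $rL\le2b$, so $\|M\|=2b+\eta$.

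Because $S=S^\top$, the impulse response of $T$ is symmetric. The map $W\mapsto\langle TWT^*\rangle$ is therefore self-adjoint for the Frobenius inner product. Its Rayleigh quotient at $\operatorname{diag}(1,0)$, together with (4) for $S_{11}$, gives

$$\rho(S)\ge\langle|T_{11}|^2\rangle=2b+\eta-\Big\langle\frac{\eta^2}{\omega^2+\eta^2}\Big\rangle=2b+\frac\eta2.$$

By Lemma 2 and $r\ge(n-7)/3$,

$$\mu_{n,m}\le\mu_{n,2}\le\frac\eta{4b}\le L^{-n/6}\le e^{-n/27}.\qquad∎$$

## IV. Examples

This section gives three examples that can be worked out exactly. The first shows that the matching assumption cannot be dropped.

*Proposition 1:* Consider the double integrator with

$$A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad F=\sqrt2\begin{bmatrix}1\\-1\end{bmatrix},\quad Q=\begin{bmatrix}1&1\\1&1\end{bmatrix},\quad R=\frac{(r-1)^4}4,$$

where $r>1$. The optimal policy has margin

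$$\mu=\frac{(r-1)^2}{r(r+1)}.$$

This tends to $0$ as $r\downarrow1$, although the same plant admits policies with margins arbitrarily close to $1$.

*Proof:* The weights are admissible. Put $a=(r^2-1)/2$ and

$$P=\begin{bmatrix}r-1&a\\a&ar\end{bmatrix},\qquad K=\frac1a\begin{bmatrix}1&r\end{bmatrix}.$$

Then $\det P=a(r-1)^2/2>0$, so $P>0$. Also $F^\top PF=r(r-1)^2$, so $R_P=a^2$. Substitution verifies (2).

The matrix $A_K$ is Hurwitz, and

$$K(sI-A_K)^{-1}F=\sqrt2\,\frac{(1-r)s-1}{as^2+rs+1}.$$

The squared $H^2$ norm of this function is

$$\gamma(K)=\frac{(r-1)^2+a}{ra}=\frac{3r-1}{r(r+1)}<1.$$

So $K$ is stabilizing and has the stated margin. Letting $r\to\infty$ gives margins tending to $1$. ∎

Next, consider a matched chain of $n$ integrators with weight only on the first state. The optimal loop has the Butterworth pattern: up to frequency scaling, $|S|^{-2}=1+\omega^{-2n}$. Integration by parts shows that the ratio in (7) is $2n$. By (5) and (6), the margin tends to $1/(2n)$ as $\sigma^2M\to1$. For $n\ge7$, the Chebyshev design (13) has a strictly smaller limiting margin, so the standard cheap-control example is not the worst case.

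Finally, take $n=1$, $A=0$, $B=Q=1$, and $D\ne0$. Then $\mu=1-\sigma^2K/2$, and $\sigma^2K\to1$ as $R\to0$. The margin approaches $1/c_1=1/2$. Itô's formula gives

$$\frac d{dt}\mathcal Ex^4=(6\sigma^2K^2-4K)\,\mathcal Ex^4+6D^2\,\mathcal Ex^2.$$

The fourth moment is therefore unbounded once $\sigma^2K\ge2/3$. Fourth moments enter the variance of the multiplicative-noise term in the estimator of [5], and optimality alone does not keep them bounded.

## V. Conclusion

For a single input with matched noise, optimal stationary policies and exact policy iterates keep more than the fraction $1/(\pi n)$ of the best possible noise margin, and the constant $\pi$ is sharp. For a fixed number $m\ge2$ of inputs with $F=\sigma B$ and $h=0$, the worst margin is positive but exponentially small in $n$. Without matching, no margin is guaranteed. We have not determined the exact value of $c_n$ for $n\ge2$, the exact exponential rate in Theorem 3, a multi-input bound for $h>0$, or the best moment exponent in Corollary 1.
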